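# The Price of Hiding the Length: Tight Limits for Length-Dependent Deletion Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaptDel certifies edit distance robustness by deleting tokens independently at a rate that depends on the input length $n$. Its base classifier is never told $n$. We determine the worst-case cost of this design for binary tasks, for certificates that evaluate the base classifier only on subsequences of the input. Base classifiers may be randomized, and each input is assumed to omit some token of the vocabulary.

Suppose that smoothing with a base classifier that is told $n$ certifies $n/16$ edits. Then the best deletion rates guarantee $\Theta(n/\log^2 n)$ edits, and the best length-dependent deletion mechanism of any kind guarantees $\Theta(n/\log n)$. If the length-aware radius is $n^\beta/16$ with $0<\beta<1$, the two optima are $\Theta(n^{2\beta-1})$ and $\Theta(n^{(3\beta-1)/2})$, or $O(1)$ when the exponent is not positive. The second optimum is attained by fixing the number of retained tokens instead of the rate. The lower bounds use synthetic tasks whose vocabularies grow with $n$. On one of them, with $O(\log n)$ tokens, this change certifies $\Omega(\sqrt n)$ edits on every input, while no length-dependent rate certifies more than a constant number of edits on over 51% of inputs.

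## 1 Introduction

Randomized smoothing [1, 2] certifies a prediction by running a base classifier on noisy copies of the input. For sequences, random deletion gives certificates in edit distance [3, 4]. Huang et al. [5] let the deletion rate depend on the input length. In their experiments, AdaptDel keeps a constant expected number of tokens from every long input, so the certified radius can grow linearly with the length. Their AdaptDel+ tunes this number separately for each length bin, and they suggest studying richer rate functions.

We ask how much any such rate function can achieve. The obstacle is that the base classifier sees only the surviving tokens. If the right decision rule varies with the length, then the number of survivors has to indicate which rule to use. Indicating many rules takes many survivors, and each survivor is another chance to pick up an adversarial token.

We measure this effect against *length-aware* smoothing, which deletes in the same way but passes the length to the base classifier. Table 1 gives the outcome. It concerns binary tasks and certificates that query only subsequences of the input, as those of [3, 4, 5] do.

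| Scheme | $0<\beta<1$ | $\beta=1$ |
|---|---|---|
| Length-aware base classifier (assumed radius) | $n^\beta/16$ | $n/16$ |
| Best length-dependent deletion mechanism | $\Theta(n^{(3\beta-1)/2})$ | $\Theta(n/\log n)$ |
| Independent deletion, best length-dependent rate | $\Theta(n^{2\beta-1})$ | $\Theta(n/\log^2 n)$ |

*Table 1: Optimal certifiable radius in the model of Section 2, in the worst case over tasks and vocabularies. An entry with a nonpositive exponent means $O(1)$. The lower bound for the last row applies to AdaptDel and to every calibration of AdaptDel+.*

Within this model we make three contributions.

- We bound what any length-dependent rate, base classifier and certificate can achieve together. Beyond the radius in the last row, certified accuracy on some task is at most $1/2+\varepsilon$ (Theorem 8).
- We show that a task-independent rate attains this bound, and that a fixed-count mechanism, CountDel, surpasses it (Theorem 5).
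- We prove that CountDel is worst-case optimal, up to constants, among all length-dependent deletion mechanisms. These include mechanisms with correlated or position-dependent deletions (Theorem 9).

## 2 Preliminaries

**Task.** Inputs are sequences $x\in\Omega^*$ over a finite vocabulary $\Omega$, and labels are $y\in\{\pm1\}$. A task is a set of examples $(x,y)$. We assume throughout that each example omits at least one token of $\Omega$, which we denote by $\#$. The attacker may use this token.

**Edit Distance.** For real $r\ge0$, the ball $B_r(x)$ consists of the sequences reachable from $x$ by at most $r$ insertions, deletions and substitutions. Every $\bar x\in B_r(x)$ shares with $x$ a subsequence of length at least $\max\{|x|,|\bar x|\}-r$. We write $\mathrm{TV}$ for total variation distance.

**Smoothing Schemes.** A *length-dependent deletion mechanism* specifies, for each $n$, a random subset of $[n]=\{1,\dots,n\}$. The tokens in these positions form the *trace* $\phi(x)$. Under *independent deletion*, each position is kept independently with probability $q(n)$. This is the mechanism of [5], with deletion rate $1-q(n)$. We write $D_q(x)$ for the trace at retention probability $q$.

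A base classifier may be randomized, so we identify it with its expected output $f:\Omega^*\to[-1,1]$. We compare two kinds of scheme.

- A *shared scheme* consists of a length-dependent deletion mechanism and one base classifier. Its score is $M(x)=\mathbb E f(\phi(x))$.
- A *length-aware scheme* uses independent deletion and has a base classifier $f_n$ for each length. Its score is $M(x)=\mathbb E f_{|x|}(\phi(x))$.

The prediction is the sign of the score, and ties count as failures.

**Edit Distance Certification.** The following definition lets us treat many certification algorithms at once.

**Definition 1.** A scheme *certifies $(x,y)$ at radius $r$* if $yM(\bar x)>0$ for all $\bar x\in B_r(x)$, and this remains true however its base classifiers are changed on sequences that are not subsequences of $x$.

A procedure that queries only subsequences of $x$ cannot detect such a change. It therefore cannot soundly report a larger radius than Definition 1 allows, even with exact probabilities at every deletion rate.

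## 3 Length-Encoding Deletion Certification

This section converts any length-aware scheme into a shared one. Section 3.1 defines CountDel and gives the certification tests. Section 3.2 shows how to imitate a length-aware scheme from one trace when the length is known approximately. Section 3.3 supplies that approximation through the size of the trace. Deferred proofs are in Appendix A.

### 3.1 Fixed-Count Deletion

Given $\kappa(n)\in[0,n]$, **CountDel** keeps a uniformly random set of $\lfloor\kappa(n)+U\rfloor$ positions, where $U$ is uniform on $[0,1)$. Its expected trace length is $\kappa(n)$. We also write $\kappa(n)=nq(n)$ for independent deletion. The trace length deviates from its mean by less than one under CountDel, and typically by about $\sqrt{\kappa(n)}$ under independent deletion with small $q$.

The next lemma uses the common-subsequence coupling of [3].

**Lemma 2.** *Let $n=|x|$ and $r<n$.*

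*(a) A length-aware scheme certifies $(x,y)$ at radius $r$ if $y\,\mathbb E f_m(D_{q(m)}(x))>2rq(m)$ for every integer $m$ with $|m-n|\le r$.*

*(b) A shared scheme using independent deletion or CountDel certifies $(x,y)$ at radius $r$ if*

$$
yM(x)>2\max_{|m-n|\le r}\left[|\kappa(m)-\kappa(n)|+r\left(\frac{\kappa(n)}n+\frac{3\kappa(m)}m\right)\right].\tag{1}
$$

Both tests can be run by Monte Carlo sampling at $x$. Test (b) needs only the usual confidence bound on one score.

### 3.2 Analysis for Length-Aware Schemes

Conversely, a certificate forces a margin. We use this fact in both the constructions and the lower bounds.

**Lemma 3.** *Suppose a scheme certifies $(x,y)$ at radius $r$. Let $w$ be a subsequence of $x$, and form $\bar x$ by inserting $s\ge1$ copies of $\#$ into $w$, where $|x|-|w|+s\le r$. Let $Z=\phi(\bar x)$, and let $f$ be the base classifier used at $\bar x$. Then*

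$$
y\,\mathbb E\big[f(Z)\mathbf 1_{\#\notin Z}\big]>\Pr[\#\in Z].\tag{2}
$$

*Under independent deletion with $q=q(|\bar x|)$, it follows that*

$$
1\ge y\,\mathbb E f(D_q(w))>sq.\tag{3}
$$

*Proof.* Change $f$ to $-y$ on every sequence containing $\#$. Definition 1 at $\bar x$ then gives (2). Under independent deletion, (2) reads $(1-q)^s\,y\,\mathbb E f(D_q(w))>1-(1-q)^s$. Hence $q<1$, and (3) follows from $(1-q)^{-s}\ge1+sq$. ∎

The margin $sq$ can be very small, but a longer trace amplifies it.

**Lemma 4.** *Fix a length-aware scheme and integers $1\le s\le\hat n$ and $\ell\ge20\hat n/s$. There is a function $d:\Omega^\ell\to[-1,1]$ with the following property. Suppose $|x|\ge\max\{\hat n,\ell\}$ and the scheme certifies $(x,y)$ at radius $|x|-\hat n+s$. If $Z$ keeps $\ell$ uniformly random positions of $x$, then*

$$
y\,\mathbb E\,d(Z)\ge\frac1{30}\min\left\{1,\frac{s\sqrt\ell}{\hat n}\right\}.
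$$

*Proof sketch.* By Lemma 3, the classifier $f_{\hat n+s}$ has a margin on every subsequence of $x$ of length $\hat n$. From $Z$ we can simulate many independent traces of one random such subsequence, without knowing $|x|$. We take a majority vote, after rescaling to remove the effect of empty traces. ∎

### 3.3 Certification with a Shared Base Classifier

Call a radius profile $\Delta:\mathbb N\to(0,\infty)$ *regular* if $\Delta(n)$ is nondecreasing, $\Delta(n)/n$ is nonincreasing, and $\Delta(n)\le n/16$. Define

$$
S(n)=\sum_{m=1}^n\frac1{\Delta(m)},\qquad
R_{\rm ind}(n)=\frac n{S(n)^2},\qquad
R_{\rm del}(n)=\min\left\{\frac n{S(n)},\frac{\Delta(n)}{\sqrt{S(n)}}\right\}.
$$

Informally, $S(n)$ counts the length bins of width $\Delta$ below $n$. We have $S(n)\ge n/\Delta(n)\ge16$.

**Theorem 5.** *Let $\Delta$ be regular and let $c=2^{-22}$. Suppose a length-aware scheme certifies every example $(x,y)$ of a binary task at radius $\Delta(|x|)$. Consider either of the following choices:*

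*(i) independent deletion with $\kappa(n)=\min\{n,(64S(n))^2\}$, and $R=R_{\rm ind}$;*

*(ii) CountDel with $\kappa(n)=\min\{n,64S(n)\}$, and $R=R_{\rm del}$.*

*Then there is a shared base classifier for which test (1) certifies every example with $cR(|x|)\ge1$ at radius $cR(|x|)$.*

The mechanisms depend only on $\Delta$. The base classifier reads an estimate of $S(n)$ from the trace length, which locates $n$ to within a fraction of $\Delta(n)$. It then applies Lemma 4.

## 4 Lower Bounds

We now show that both parts of Theorem 5 are tight for power-law profiles, even if the mechanism may be tailored to the task. The attacks use only insertions.

**Task Setup.** Fix a regular $\Delta$. Choose lengths $n_1<\dots<n_J$ whose *bins* $[n_j-\Delta(n_j),\,n_j+\Delta(n_j)]$ are disjoint. Take a sign matrix $h\in\{\pm1\}^{J\times V}$ and a bias $\xi\in(0,1]$. The vocabulary consists of $\#$ and two tokens $a_+,a_-$ for each $a\in[V]$.

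For each $j\in[J]$, $a\in[V]$ and sign $\tau$, the task $\mathcal T(h,\xi)$ contains every sequence of length $n_j$ over $\{a_+,a_-\}$ with exactly $\lceil(1+\xi)n_j/2\rceil$ copies of $a_\tau$. Its label is $\tau h_{ja}$. Thus the label is determined by the majority token and the bin.

**Lemma 6.** *If $\xi\ge8\Delta(n_j)/n_j$ for all $j$, then a length-aware scheme with $q(m)=1/m$ certifies every example of $\mathcal T(h,\xi)$ at radius $\Delta(|x|)$.*

*Proof.* For $m$ in bin $j$, give $a_\tau$ the value $\tau h_{ja}$ and give $\#$ the value $0$. Let $f_m(z)$ be the average value of the tokens of $z$, or $0$ if $z$ is empty. Take an example of length $n=n_j$ and put $r=\Delta(n)$. Every $m$ in the bin lies in $[15n/16,17n/16]$, so

$$
y\,\mathbb E f_m(D_{1/m}(x))\ge(1-e^{-n/m})\,\xi>4r/n>2r/m.
$$

Apply Lemma 2(a). ∎

### 4.1 Limits of Independent Deletion

A relative radius $\rho$ allows about $1/\rho$ retained tokens. In that range, about $\rho^{-1/2}$ Poisson means can be told apart with constant confidence. This count alone does not give a lower bound, because a scheme that keeps $k$ tokens needs a margin of only about $\rho k$. The next lemma shows that such small margins do not increase the count.

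**Lemma 7.** *Let $g:\mathbb Z_{\ge0}\to[-1,1]$, $G(k)=\mathbb E\,g(\mathrm{Poi}(k))$ and $\rho\in(0,1]$. Suppose $0\le k_1\le\dots\le k_A\le1/\rho$, the signs $y_1,\dots,y_A$ alternate, and $y_iG(k_i)>\rho k_i/3$ for all $i$. Then $A\le39\rho^{-1/2}$.*

**Theorem 8.** *Let $\varepsilon\in(0,1)$, $J\ge2$ and $V=\lceil16\varepsilon^{-4}\ln J\rceil$. There is $h\in\{\pm1\}^{J\times V}$ with the following property. For every $\rho\in(0,1]$ with $J\ge234\,\varepsilon^{-3}\rho^{-1/2}$, every shared scheme with independent deletion certifies at most a $1/2+\varepsilon$ fraction of $\mathcal T(h,1)$ at radius $\max\{3,\lceil\rho|x|\rceil\}$.*

*Proof sketch.* Order the bins by expected trace length. For each token, Lemma 7 bounds how often the certified labels can change along this order. If the rows of $h$ are nearly orthogonal, then so few changes cannot fit much more than half of the labels. ∎

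### 4.2 Limits of Arbitrary Deletion

**Theorem 9.** *There is an absolute constant $C_0$ such that, for every $J$, some $h\in\{\pm1\}^{J\times J}$ has the following property. Let $\xi\in(0,1]$ and $\rho>0$. If a shared scheme with any length-dependent deletion mechanism certifies every example of $\mathcal T(h,\xi)$ at radius $\max\{12,\lceil\rho|x|\rceil\}$, then*

$$
\rho\le C_0\min\{1/J,\ \xi/\sqrt J\}.
$$

*Proof sketch.* Shuffling the input and inserting $\#$ at random positions makes the choice of retained positions irrelevant. A trace of length $\ell$ then contributes at most $\min\{1,\xi\sqrt\ell\}$ to the margin and costs at least $\rho\ell/2$. Only short traces help, so $h$ is the sign pattern of a low-rank matrix. Some sign matrices have no such representation. ∎

### 4.3 Optimal Scaling with Input Length

**Corollary 10.** *Fix $\beta\in(0,1]$ and $\varepsilon\in(0,1)$, and let $\Delta(n)=n^\beta/16$. There is $C=C(\beta,\varepsilon)$ such that, for every sufficiently large $N$, there are two tasks with lengths in $[\sqrt N,N]$ as follows. Each is certified at radius $\Delta(|x|)$ by a length-aware scheme.*

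*(i) The first has $O(\log S(N))$ tokens. Every shared scheme with independent deletion certifies at most a $1/2+\varepsilon$ fraction of it at radius $C\max\{1,R_{\rm ind}(|x|)\}$. A shared scheme with CountDel certifies all of it at radius $|x|/(1000\,S(|x|))$.*

*(ii) The second has $O(S(N))$ tokens. No shared scheme certifies all of it at radius $C\max\{1,R_{\rm del}(|x|)\}$.*

Here $S(n)=\Theta(n^{1-\beta})$ for $\beta<1$, and $S(n)=\Theta(\log n)$ for $\beta=1$. Together with Theorem 5, this proves Table 1. Part (i) with $\beta=1/2$ and $\varepsilon=0.01$ is the separation stated in the abstract.

**Remark 11 (Content-dependent rates).** Huang et al. [5] raise the possibility that rates depending on more than the length could do better. They can, since the rate can then carry the label itself. Suppose the balls $B_{\Delta(|x|)}(x)$ of oppositely labelled examples are disjoint. Keep nothing on the balls of negative examples, and elsewhere use $q=\min\{1,2/m\}$ at length $m$. Predict $-1$ exactly on the empty trace. On the ball of a positive example $x$, the trace is a nonempty subsequence of $x$ with probability at least $1-e^{-2}-2/15>1/2$. This certifies radius $\Delta(|x|)$, but the rate function must already be a robust classifier.

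## 5 Related Work

**Deletion and Subsampling Certificates.** The closest work is AdaptDel [5], which builds on RS-Del [3] and CERT-ED [4]. These papers derive certificates for a given scheme. CERT-ED also observes that deletion blurs the input length, whereas masking [6] preserves it but covers only substitutions. We know of no earlier bound on the cost of that loss. Fixed-size subsampling appears in randomized ablation [7] and PointGuard [8]. CountDel adds a randomly rounded size that encodes the length. The worst-case classifier in Lemma 3 follows the usual tightness argument for smoothing [2].

**Limits of Input-Dependent Smoothing.** Súkeník et al. [9] show that their certificates require input-dependent Gaussian noise to vary slowly in high dimension. Sun et al. [10] avoid this requirement with locally constant noise, an idea also used in Remark 11. Both concern inputs of fixed dimension.

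**Tools.** The square-root scale for Poisson counts is classical [11]. Theorem 9 adapts the connection between small-bias communication and sign rank due to Paturi and Simon [12].

## 6 Conclusion

When the base classifier is not told the length, a length-dependent deletion mechanism has to convey it through the retained tokens. For binary tasks, power-law radii and subsequence-based certificates, we found the worst-case cost up to constants. Tuning the rate cannot remove this cost. Fixing the count reduces it as far as any length-dependent deletion mechanism can, and passing the length to the base classifier avoids it.

## Limitations

The hard tasks are synthetic, their vocabularies grow with the length, and the constants are large. We ran no experiments and make no claim about the size of these gaps on natural text. The lower bounds concern Definition 1, so they do not bound true robustness or certifiers that query other sequences. Theorem 9 rules out certifying every example but gives no bound near $1/2$ on certified accuracy. Theorem 5 constructs a randomized base classifier and does not address training one.

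## References

[1] M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, S. Jana. Certified robustness to adversarial examples with differential privacy. IEEE S&P, 2019.

[2] J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.

[3] Z. Huang, N. G. Marchant, K. Lucas, L. Bauer, O. Ohrimenko, B. I. P. Rubinstein. RS-Del: Edit distance robustness certificates for sequence classifiers via randomized deletion. NeurIPS, 2023.

[4] Z. Huang, N. G. Marchant, O. Ohrimenko, B. I. P. Rubinstein. CERT-ED: Certifiably robust text classification for edit distance. arXiv:2408.00728, 2024.

[5] Z. Huang, N. G. Marchant, O. Ohrimenko, B. I. P. Rubinstein. AdaptDel: Adaptable deletion rate randomized smoothing for certified robustness. NeurIPS, 2025. arXiv:2511.09316.

[6] J. Zeng, J. Xu, X. Zheng, X. Huang. Certified robustness to text adversarial attacks by randomized [MASK]. Computational Linguistics, 2023.

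[7] A. Levine, S. Feizi. Robustness certificates for sparse adversarial attacks by randomized ablation. AAAI, 2020.

[8] H. Liu, J. Jia, N. Z. Gong. PointGuard: Provably robust 3D point cloud classification. CVPR, 2021.

[9] P. Súkeník, A. Kuvshinov, S. Günnemann. Intriguing properties of input-dependent randomized smoothing. ICML, 2022.

[10] C. Sun, Y. Mao, M. Vechev. Dual randomized smoothing: Beyond global noise variance. arXiv:2512.01782, 2025.

[11] F. J. Anscombe. The transformation of Poisson, binomial and negative-binomial data. Biometrika, 1948.

[12] R. Paturi, J. Simon. Probabilistic communication complexity. J. Comput. Syst. Sci., 1986.

[13] A. D. Barbour, P. Hall. On the rate of Poisson convergence. Math. Proc. Cambridge Philos. Soc., 1984.

[14] P. Diaconis, D. Freedman. Finite exchangeable sequences. Ann. Probab., 1980.

[15] N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. FOCS, 1985.

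## Appendix A: Proofs

We use three published results.

- **(F1)** [13] $\mathrm{TV}(\mathrm{Bin}(n,q),\mathrm{Poi}(nq))\le q$.
- **(F2)** [14, Theorem 4] For an urn of $n$ balls in two colours, the laws of $\ell$ draws with and without replacement are within total variation distance $2\ell/n$.
- **(F3)** [15] There is $c_0>0$ such that, for every $J$, some $J\times J$ sign matrix is not the strict sign pattern of any real matrix of rank below $c_0J$.

### Proof of Lemma 2

Let $\bar x\in B_r(x)$ have length $m$. Fix a common subsequence $w$ that omits at most $r$ positions of each sequence. A $[-1,1]$-valued function has expectations differing by at most $2\,\mathrm{TV}$ under two laws, and the changes allowed by Definition 1 do not affect traces of $x$. So it suffices to bound total variation distances.

(a) Put $q=q(m)$. The laws of $D_q(x)$ and $D_q(\bar x)$ are both mixtures giving weight at least $(1-q)^{\lfloor r\rfloor}\ge1-rq$ to the law of $D_q(w)$. Their distance is therefore at most $rq$.

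(b) Given its size $\ell$, the retained set is uniform. For $x$, it meets a position outside $w$ with probability at most $\ell r/n$. Conditional on not doing so, it is a uniform set of $\ell$ positions of $w$. The same holds for $\bar x$, so

$$
\mathrm{TV}(\phi(x),\phi(\bar x))\le\mathrm{TV}(|\phi(x)|,|\phi(\bar x)|)+r\kappa(n)/n+r\kappa(m)/m.
$$

For CountDel, using the same $U$ bounds the first term by $|\kappa(m)-\kappa(n)|$. For independent deletion, coupling the coins bounds it by

$$
n|q(n)-q(m)|+rq(m)\le|\kappa(m)-\kappa(n)|+2r\kappa(m)/m.\qquad∎
$$

### Proof of Lemma 4

We may assume that some example satisfies the hypothesis. Put $q=q(\hat n+s)$ and $f=f_{\hat n+s}$. For every such example and every subsequence $w$ of $x$ of length $\hat n$, Lemma 3 gives

$$
1\ge y\,\mathbb E f(D_q(w))>sq.\tag{4}
$$

Let $\pi=1-(1-q)^{\hat n}$ be the probability of a nonempty trace, and let $b=(1-\pi)f(\varnothing)$. If $|b|>\pi$, then (4) forces $y=\operatorname{sign}b$, and we take $d\equiv\operatorname{sign}b$. So assume $|b|\le\pi$. Then (4) implies $\pi>0$.

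*One vote.* Draw $T\subseteq[\hat n]$ by independent retention with probability $q$, conditioned on $T\ne\varnothing$. Cast a $\pm1$ vote with mean $(b+\pi f(w_T))/(2\pi)\in[-1,1]$.

Let $\lambda=\mathbb E|T|=\hat nq/\pi$. Conditioning on the first retained position gives $1\le\lambda\le1+\hat nq\le2\hat n/s$. Also $\mathbb E|T|^2\le\lambda(1+\hat nq)\le\lambda+\lambda^2$, so $\operatorname{Var}|T|\le\lambda$. By (4), the expected vote times $y$ exceeds

$$
\gamma:=\frac{sq}{2\pi}=\frac{s\lambda}{2\hat n}.
$$

*Majority.* Let $t$ be the largest odd integer not exceeding $\ell/(4\lambda)$. Since $\ell/(4\lambda)\ge1$, we have $t\ge\ell/(12\lambda)$.

The expected majority of $t$ independent votes of mean $\mu$ vanishes at $\mu=0$. Its derivative in $\mu$ is

$$
t\binom{t-1}{(t-1)/2}2^{1-t}(1-\mu^2)^{(t-1)/2}.
$$

This is nonnegative, and it is at least $\sqrt{t/(2e)}\ge0.4\sqrt t$ on $[0,t^{-1/2}]$. Put $\theta=\min\{1,s\sqrt\ell/\hat n\}$. Since $\gamma\sqrt t\ge s\sqrt\ell/(7\hat n)$, the expected majority of $t$ independent votes on $w$, times $y$, is at least $0.4\min\{1,\gamma\sqrt t\}\ge\theta/18$. This holds for every $w$, and hence also when $w$ consists of $\hat n$ uniformly random positions of $x$.

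*Simulation.* Let $T_1,\dots,T_t$ be the sets used by the votes, and let $u$ be the size of their union. Their *pattern* records, for each element of the union in increasing order, which sets contain it. The probability of $(T_1,\dots,T_t)$ depends only on the sizes of the sets. Given the pattern, the union is therefore a uniform $u$-subset of $[\hat n]$. For random $w$, it corresponds to a uniform $u$-subset of the positions of $x$.

Define $d(z)$ as the expected output of the following procedure. Sample a pattern, and output $0$ if $u>\ell$. Otherwise, choose $u$ uniformly random positions of $z$, distribute their tokens according to the pattern, and output the majority vote. On the event $u\le\ell$, running this procedure on $Z$ reproduces the experiment above exactly.

The sum $\sum_i|T_i|$ has mean and variance at most $\ell/4$. Chebyshev's inequality gives $\Pr[u>\ell]\le4/(9\ell)$. Since $\theta\ge s/\hat n\ge20/\ell$, this is at most $\theta/45$. Hence $y\,\mathbb E\,d(Z)\ge\theta/18-\theta/45=\theta/30$. ∎

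### Proof of Theorem 5

*The base classifier.* For a trace of length $\ell$, set $\sigma=\sqrt\ell/64$ in case (i) and $\sigma=\ell/64$ in case (ii). Let $\hat n$ be the largest $m\ge1$ with $S(m)\le\sigma-1/8$, noting that $S$ is increasing and unbounded. Put $s=\lfloor\Delta(\hat n)/2\rfloor$ and apply the function $d$ of Lemma 4 for $(\hat n,s,\ell)$. If $\hat n$ does not exist or these parameters are inadmissible, output $0$.

Fix an example of length $n$ with $r=cR(n)\ge1$, and abbreviate $S=S(n)$ and $\Delta=\Delta(n)$. Since $R(n)\le n/S\le\Delta$, we have $r\le\Delta$ and $\Delta\ge2^{22}$. The uncapped value of $\kappa(n)$ is at most $2^{-10}n$.

*The threshold.* Regularity gives $\Delta(m)\ge15\Delta/16$ for all $m\ge15n/16$. So for $|m-n|\le r$,

$$
|S(m)-S|\le\frac{16r}{15\Delta}\le\frac{16}{15}\cdot\frac rn\,S\le\frac S{15}.
$$

In particular, the cap in $\kappa(m)$ is inactive. In both cases it follows that $|\kappa(m)-\kappa(n)|\le2.21\,\kappa(n)r/n$ and $\kappa(m)/m\le1.22\,\kappa(n)/n$. Therefore

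$$
\text{the right side of (1)}\le14\,\kappa(n)\,r/n.\tag{5}
$$

This calculation uses only that $r\le\Delta$ and that the cap is inactive.

*The margin.* Call $\ell$ *good* if $|\sigma-S|\le1/8$. We have $S(n-\lceil\Delta/4\rceil)\le S-1/4$. So a good $\ell$ gives

$$
n-\Delta/2\le\hat n\le n,\qquad\Delta/3\le s\le\Delta/2.
$$

Hence $n-\hat n+s\le\Delta$ and $20\hat n/s\le60S\le\ell$. Conditional on $\ell$, the retained positions are uniform, so Lemma 4 applies.

In case (i), a good $\ell$ has $\sqrt\ell\ge60S$, so the conditional margin is at least $1/30$. Moreover,

$$
\mathbb E\big(\sqrt\ell-\sqrt{\kappa(n)}\big)^2\le\operatorname{Var}(\ell)/\kappa(n)\le1,
$$

so $\ell$ is good with probability at least $63/64$. Thus $yM(x)\ge\frac{63}{64}\cdot\frac1{30}-\frac1{64}>\frac1{60}$. The bound in (5) equals $14\cdot2^{-10}<1/60$.

In case (ii), $\ell$ is always good, so $yM(x)\ge\frac1{30}\min\{1,\sqrt S\,\Delta/n\}$. The bound in (5) equals $14\cdot2^{-16}\min\{1,\sqrt S\,\Delta/n\}$.

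Test (1) therefore succeeds in both cases. ∎

### Proof of Lemma 7

We first show that, for $k>0$,

$$
|G'''(k)|\le\min\{8,\ \sqrt6\,k^{-3/2}\}.\tag{6}
$$

The derivative $G'''(k)$ is the expected third forward difference of $g$ at $\mathrm{Poi}(k)$, which gives the bound $8$. For the other bound, let $p_k$ be the Poisson mass function. Direct summation gives

$$
\sum_\ell\frac{p_{k+u}(\ell)\,p_{k+v}(\ell)}{p_k(\ell)}=e^{uv/k}.
$$

Differentiating three times in each of $u$ and $v$ at zero yields $\sum_\ell(\partial_k^3p_k(\ell))^2/p_k(\ell)=6/k^3$. Cauchy–Schwarz completes (6).

The $k_i$ are distinct, because $G$ has opposite strict signs at consecutive points. Take four consecutive points, relabelled $k_1<\dots<k_4$. The mean value theorem for divided differences gives $\zeta\in(k_1,k_4)$ with

$$
\frac{G'''(\zeta)}6=\sum_{i=1}^4\frac{G(k_i)}{\prod_{j\ne i}(k_i-k_j)}.
$$

The numerators and denominators both alternate in sign, so all four terms have the same sign. Keeping only the last term gives

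$$
2\rho k_4<(k_4-k_1)^3\,|G'''(\zeta)|.\tag{7}
$$

Put $v_i=k_i^{1/6}$. We claim that $v_4-v_1\ge\rho^{1/3}/12$.

- Suppose $v_1\le0.9v_4$. The first bound in (6), with (7), gives $k_4^2>\rho/4$. So $v_4-v_1\ge0.1(\rho/4)^{1/12}\ge\rho^{1/3}/12$.
- Suppose $v_1>0.9v_4$. Then $|G'''(\zeta)|\le\sqrt6\,v_1^{-9}\le7v_4^{-9}$, and $k_4-k_1\le6v_4^5(v_4-v_1)$. Now (7) gives $(v_4-v_1)^3>\rho/756>\rho/12^3$.

All the sixth roots lie in $[0,\rho^{-1/6}]$. Hence $\lfloor(A-1)/3\rfloor\le12\rho^{-1/2}$, and $A\le39\rho^{-1/2}$. ∎

### Proof of Theorem 8

Choose $h$ so that $\frac1V\sum_ah_{ia}h_{ja}\le\varepsilon^2/2$ for all $i\ne j$. For a uniformly random matrix, Hoeffding's inequality bounds the failure probability of each pair by $e^{-V\varepsilon^4/8}\le J^{-2}$, so such an $h$ exists.

Fix a scheme and set

$$
r_j=\max\{3,\lceil\rho n_j\rceil\},\qquad q_j=q(n_j+r_j),\qquad k_j=n_jq_j.
$$

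These numbers do not depend on the token. Fix a token $a_\tau$, let $g(\ell)$ be the value of $f$ on $\ell$ copies of it, and define $G$ as in Lemma 7.

Suppose the example consisting of $n_j$ copies of this token is certified at radius $r_j$, with label $y$. Append $r_j$ copies of $\#$. By (3), we have $1\ge y\,\mathbb E\,g(\mathrm{Bin}(n_j,q_j))>r_jq_j$. Hence $k_j\le1/\rho$, and (F1) gives

$$
yG(k_j)>(r_j-2)q_j\ge\rho k_j/3.
$$

Sort the bins by $k_j$ and group them into consecutive blocks of size $t=\lceil2/\varepsilon^2\rceil\le3/\varepsilon^2$. Fewer than $t$ bins are left over. Call a block *mixed* for the token if it contains certified examples of that token with both labels. If there are $b$ mixed blocks, then the certified labels change sign at least $b$ times. So $b+1\le39\rho^{-1/2}$ by Lemma 7.

An unmixed block $I$ contains at most $\frac12\big(t+|\sum_{j\in I}h_{ja}|\big)$ certified examples of the token. By Cauchy–Schwarz and the choice of $h$,

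$$
\frac1V\sum_a\Big|\sum_{j\in I}h_{ja}\Big|\le\sqrt{t+\varepsilon^2t^2/2}\le\varepsilon t.
$$

Averaging over tokens, the certified fraction is at most

$$
\frac{1+\varepsilon}2+\frac{39\rho^{-1/2}\,t}J\le\frac12+\varepsilon.\qquad∎
$$

### Proof of Theorem 9

Take $h$ from (F3). Fix $j,a,\tau$, and write $n=n_j$ and $r=\max\{12,\lceil\rho n\rceil\}$. Draw $x$ uniformly from the examples with these indices. Form $\bar x$ by placing $\#$ in a uniformly random $r$-subset of $[n+r]$ and $x$ in the remaining positions. The retained set $T\subseteq[n+r]$ is independent of these choices, and its law depends only on $j$.

Given any $T$ of size $\ell$, the trace avoids $\#$ with probability

$$
\omega(\ell)=\binom n\ell\Big/\binom{n+r}\ell\le(1+r/n)^{-\ell}.
$$

Consequently $1-\omega(\ell)\ge\omega(\ell)\,r\ell/n$. Put $W_j(\ell)=\Pr[|T|=\ell]\,\omega(\ell)$, with $W_j(\ell)=0$ for $\ell>n$.

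Conditional on avoiding $\#$, the trace consists of $\ell$ draws without replacement from the tokens of $x$. Let $Q_{a,\tau}^\ell$ be the law of $\ell$ independent tokens from $\{a_+,a_-\}$, each equal to $a_\tau$ with probability $(1+\xi)/2$. The frequency of $a_\tau$ in $x$ is within $1/n$ of this probability. By (F2), the conditional law of the trace is therefore within $3\ell/n$ of $Q_{a,\tau}^\ell$.

Averaging (2) over $x$ and $\bar x$ now gives

$$
\tau h_{ja}\sum_\ell W_j(\ell)\,\mathbb E_{Q_{a,\tau}^\ell}f
>\sum_\ell W_j(\ell)\frac{(r-6)\ell}n
\ge\sum_\ell W_j(\ell)\frac{\rho\ell}2.
$$

Define $g_a(\ell)=\frac12\big(\mathbb E_{Q_{a,+}^\ell}f-\mathbb E_{Q_{a,-}^\ell}f\big)$, which does not depend on $j$. Averaging over $\tau$ yields

$$
\sum_\ell W_j(\ell)\big(h_{ja}\,g_a(\ell)-\rho\ell/2\big)>0.\tag{8}
$$

The two product laws have Hellinger affinity $(1-\xi^2)^{\ell/2}$, so

$$
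|g_a(\ell)|\le\mathrm{TV}(Q_{a,+}^\ell,Q_{a,-}^\ell)\le\sqrt{1-(1-\xi^2)^\ell}\le\min\{1,\xi\sqrt\ell\}.
$$

Put $L=\min\{2/\rho,\ 4\xi^2/\rho^2\}$. The terms of (8) with $\ell>L$ are nonpositive, and the term with $\ell=0$ vanishes. Therefore

$$
h_{ja}\sum_{1\le\ell\le L}W_j(\ell)\,g_a(\ell)>0\qquad\text{for all }j,a.
$$

So $h$ is the strict sign pattern of a matrix of rank at most $L$. By (F3), $L\ge c_0J$. This gives $\rho\le2/(c_0J)$ and $\rho\le2\xi/\sqrt{c_0J}$. ∎

### Proof of Corollary 10

For $\beta<1$, take a maximal progression of lengths in $[N/2,N]$ with spacing $\lceil3\Delta(N)\rceil$. For $\beta=1$, take the powers of two in $[\sqrt N,N]$. In both cases the bins are disjoint and $J=\Theta(S(N))$. In particular, $J=\Omega(S(n_j))$ for every $j$.

(i) Use $\mathcal T(h,1)$ from Theorem 8 with $\rho=(234\,\varepsilon^{-3}/J)^2$, which is at most $1$ for large $N$. Then $\rho n_j=O(R_{\rm ind}(n_j))$, which gives the accuracy bound. Lemma 6 supplies the length-aware scheme.

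For CountDel, use $\kappa(n)=\min\{n,64S(n)\}$. For large $N$ the cap is inactive on all bins, since $S(n)=o(n)$. Disjointness of the bins gives

$$
S(n_{j+1})-S(n_j)\ge(n_{j+1}-n_j)/\Delta(n_{j+1})>1.
$$

So the trace length determines $j$, and any retained token determines $a_\tau$. Some base classifier therefore has $yM(x)=1$ on every example. By (5), test (1) succeeds at radius $n_j/(1000\,S(n_j))$, since $14\cdot64<1000$.

(ii) Use $\mathcal T(h,\xi)$ from Theorem 9 with $\xi=8\Delta(n_1)/n_1\le1/2$. For every $j$ we have $8\Delta(n_j)/n_j\le\xi\le16\Delta(n_j)/n_j$, so Lemma 6 applies. Take $\rho=2C_0\min\{1/J,\xi/\sqrt J\}$. Then $\rho n_j=O(R_{\rm del}(n_j))$, and Theorem 9 shows that no shared scheme certifies every example at radius $\max\{12,\lceil\rho|x|\rceil\}$. ∎
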